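# How Well Do Good Sets Measure Littlestone Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis class has finite Littlestone dimension $\ell$ exactly when every finite subfamily contains an $\epsilon$-good subset of at least a constant fraction $c$ of its size. We ask what the best constant $c$ says about $\ell$. It is known that $\log(1/c)\le \ell\log(1/\epsilon)$, while half graphs can in general certify only a lower bound logarithmic in $\ell$. We show that the answer changes at $\epsilon=1/3$. For fixed $\epsilon<1/3$, every class satisfies $\log(1/c)\ge \ell^{\Omega(1)}$. For $\epsilon>1/3$, there are classes with $\log(1/c)=O(\log \ell)$. For no fixed $\epsilon$ is there a general linear lower bound. For fixed $\epsilon<1/4$, the least possible value of $\log(1/c)$ lies between $\ell^{1-4\epsilon}$ and $\ell^{1-\epsilon/4}$, up to factors depending only on $\epsilon$.

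**Keywords and phrases** Littlestone dimension, Vapnik–Chervonenkis dimension, good sets, tree codes, Haussler Packing Lemma

## 1 Introduction

A finite set of hypotheses is $\epsilon$-good when, at every point, fewer than an $\epsilon$ fraction of its members dissent from the majority. Linear-sized good sets characterize Littlestone classes [9, 8]. Medrano Martín del Campo [10] proved a parallel characterization of VC classes by linear-sized good pairs, in which goodness is required only at a constant fraction of the points.

The arguments in [10] give more than an equivalence. Fix $\epsilon\in(0,1/2)$, and ask for a set of hypotheses that is good at half of the given points. In every class of VC dimension $d$, the fraction of hypotheses that one can guarantee to keep is $2^{-\Theta(d)}$. One direction is the packing argument of [10, Section 8], and the other is the entropy count of [10, Lemmas 20 and 21]. Thus the constant in the characterization measures the dimension.

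Section 6 of [10] places the two characterizations side by side, and this suggests a question. *Does the constant in the Littlestone characterization measure the Littlestone dimension?* A shattered set contains no large good subset. A shattered tree, however, says nothing about the values of a hypothesis away from its own branch, and those values may help to form good sets.

We show that the constant determines the Littlestone dimension up to a polynomial when $\epsilon<1/3$, and that it does not when $\epsilon>1/3$. Unlike in the VC case, there is no fixed $\epsilon$ for which it determines the dimension up to a constant factor. The best general lower bound has exponent $1-\Theta(\epsilon)$ as $\epsilon\to0$.

### Prior and Related Work

The splitting argument of Malliaris and Shelah [9] finds good subsets of relative size $\epsilon^{\ell}$. Coregliano and Jeronimo [1] obtain essentially tight bounds for partitions into good sets, including graphs that need $(1-o(1))\epsilon^{-\ell}$ parts. Their lower bounds concern particular classes. We ask what is forced in every class of dimension $\ell$.

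The known converse uses half graphs. A $k$-half graph gives $k$ hypotheses whose good subsets have size at most $1/(1-2\epsilon)$. Hodges' bound [5, Lemma 6.7.9] supplies $k=\Omega(\log\ell)$, so $\log(1/c)\ge\log\log\ell-O(1)$. No improvement of Hodges' bound can take this route beyond $\log\ell+O(1)$, because the class in Section 5 has no half graph of size larger than $\ell+1$.

Good sets are approximate sunflowers. Fox, Pach and Suk [2] bound sunflower-free uniform families from above in terms of Littlestone dimension, whereas we look for large families without good subsets. Hanneke and Shaeiri [3] find large stars or half graphs in large VC classes. Stars are good sets, so their theorem does not answer our question. Their method of joining subclasses, each constant on the points selected for the other, is the closest precedent we know for the procedure in Section 7.2.

Section 6 adapts the idea of Schulman's tree codes [13]. Lemma 11 is an instance of the standard martingale bound for finite classes (see [11]).

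## 2 Paper Overview

Section 3 defines the cost of good sets in a class. Section 4 states the main results, Theorems 6 and 7. Section 5 analyzes the binary tree, which has large good sets when $\epsilon>1/3$. Section 6 proves a lower bound on the cost for $\epsilon<1/4$ by using tree codes. Section 7 reaches every $\epsilon<1/3$ by using Haussler's Packing Lemma. Section 8 constructs classes of sublinear cost for every fixed $\epsilon$, and Section 9 lists open questions.

## 3 Background

### 3.1 Notation

A hypothesis class $(X,\mathcal H)$ is a nonempty set $\mathcal H\subseteq\{0,1\}^X$. Logarithms are in base 2, and $H(\cdot)$ is the binary entropy function. We write $\sigma|t$ for the prefix of length $t$ of a sequence $\sigma$. Unless stated otherwise, implicit constants may depend on $\epsilon$ and on auxiliary constants fixed in advance, but never on the class.

### 3.2 Mistake trees

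▶ **Definition 1** (Littlestone dimension [7]). *A* shattered tree *of depth $\ell$ consists of points $x_u$, for binary strings $u$ of length less than $\ell$, and hypotheses $h_\sigma\in\mathcal H$, for* leaves *$\sigma\in\{0,1\}^\ell$, such that $h_\sigma(x_{\sigma|t-1})=\sigma_t$ for all $t$. The supremum of these depths is $\mathrm{Ldim}(\mathcal H)$.*

Distinct leaves have distinct hypotheses, and we identify $\sigma$ with $h_\sigma$. For a string $\sigma$ of length at most $\ell$, we call the $x_{\sigma|t-1}$ the *points of $\sigma$*. A function $f:X\to\{0,1\}$ *errs at position $t$ of $\sigma$* if $f(x_{\sigma|t-1})\ne\sigma_t$.

▶ **Fact 2.** *Fix $f$ and a set $W$ of positions. Let $\sigma$ be a random string in which each bit with position in $W$ is uniform given all earlier bits. Then $f$ errs at fewer than $(1/2-\eta)|W|$ positions of $W$ with probability at most $e^{-2\eta^2|W|}$.*

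Indeed, the point at a position is determined by the earlier bits. The errors are therefore independent fair coins, and Hoeffding's inequality applies.

### 3.3 Good sets

▶ **Definition 3** (Good sets). *Let $\epsilon\in(0,1/2)$. A finite nonempty $S\subseteq\mathcal H$ is* $\epsilon$-good *if, for every $x\in X$, the fraction of $h\in S$ with $h(x)=1$ is less than $\epsilon$ or greater than $1-\epsilon$.*

In the language of [10], the antigood set of $S$ is empty. Singletons are always good.

▶ **Definition 4** (Cost). *Let $c_\epsilon(\mathcal H)$ be the largest $c\ge0$ such that every finite nonempty $A\subseteq\mathcal H$ has an $\epsilon$-good subset of size at least $c|A|$. The* cost *of $\mathcal H$ is $g_\epsilon(\mathcal H):=\log(1/c_\epsilon(\mathcal H))$. We put*
$$G_\epsilon(\ell):=\inf\{g_\epsilon(\mathcal H):\ \mathrm{Ldim}(\mathcal H)\ge\ell\}.$$

Passing to a subclass does not increase the cost. The $2^\ell$ hypotheses of a shattered tree form a class of dimension exactly $\ell$. Hence requiring $\mathrm{Ldim}(\mathcal H)=\ell$ defines the same $G_\epsilon(\ell)$, and $G_\epsilon$ is nondecreasing in $\ell$.

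The following two bounds are essentially from [9] and [10].

▶ **Lemma 5.** *Every class satisfies $(1-H(\epsilon))\,\mathrm{VC}(\mathcal H)\le g_\epsilon(\mathcal H)\le \mathrm{Ldim}(\mathcal H)\log(1/\epsilon)$.*

**Proof.** Let $A$ realize each labeling of $d$ shattered points exactly once. A uniform element of a good $S\subseteq A$ has entropy at most $H(\epsilon)$ at each of these points. Thus $|S|\le2^{dH(\epsilon)}$, which gives the first inequality.

A set that is not good is split by some point into two parts of relative size at least $\epsilon$. One of the parts has smaller Littlestone dimension. Iterating gives the second inequality. ◀

## 4 Contributions of this work

### 4.1 The threshold at one third

▶ **Theorem 6.** *Fix $\epsilon\in(0,1/2)$.*

**(a)** *If $\epsilon>1/3$, then $G_\epsilon(\ell)\le\log(8\ell)$ for all $\ell\ge1$.*

**(b)** *If $\epsilon<1/3$, there is $\alpha=\alpha(\epsilon)>0$ such that $G_\epsilon(\ell)=\Omega(\ell^\alpha)$ as $\ell\to\infty$.*

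### 4.2 The exponent

▶ **Theorem 7.** *Fix $\epsilon\in(0,1/2)$, and let $\ell\to\infty$.*

**(a)** *If $k\ge1$ is an integer and $\epsilon<1/(2k+2)$, then $G_\epsilon(\ell)=\Omega(\ell^{1-1/(k+1)})$.*

**(b)** *If $q\ge3$ is an integer and $\epsilon>1/q$, then $G_\epsilon(\ell)=O(\ell^{1-1/(3q-2)})$.*

*In particular, for every fixed $\epsilon<1/4$,*
$$\Omega(\ell^{1-4\epsilon})\le G_\epsilon(\ell)\le O(\ell^{1-\epsilon/4}).$$

The last assertion follows by taking $k=\lceil1/(2\epsilon)\rceil-2$ and $q=\lfloor1/\epsilon\rfloor+1$.

In the Littlestone characterization, linear-sized good sets for *some* $\epsilon$ imply linear-sized good sets for *every* $\epsilon$ (see [10, Theorem 23]). Theorem 6 and Lemma 5 tell us the price of this implication.

▶ **Corollary 8.** *For every $\epsilon<1/3$ there is $C$ such that, for all classes and all $\epsilon'\in(0,1/2)$,*
$$g_{\epsilon'}(\mathcal H)\le C\,(1+g_\epsilon(\mathcal H))^C\log(1/\epsilon').$$
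*For fixed $\epsilon'<1/3<\epsilon$, there are classes $\mathcal H_\ell$ with $g_\epsilon(\mathcal H_\ell)\le\log(8\ell)$ and $g_{\epsilon'}(\mathcal H_\ell)\ge\ell^{\Omega(1)}$.*

## 5 Analysis of the binary tree

Let $X$ be the set of nonempty binary strings of length at most $\ell$. For $\sigma\in\{0,1\}^\ell$, let $h_\sigma$ be the indicator of the prefixes of $\sigma$, and call the resulting class $\mathcal T_\ell$. The points $x_u:=u1$ form a shattered tree, so $\mathrm{Ldim}(\mathcal T_\ell)=\ell$. Each hypothesis contains only $\ell$ points, so half graphs in $\mathcal T_\ell$ have size at most $\ell+1$. The following proves Theorem 6(a).

▶ **Proposition 9.** *If $\epsilon>1/3$, then $c_\epsilon(\mathcal T_\ell)\ge1/(8\ell)$.*

**Proof.** Let $A\subseteq\mathcal T_\ell$ have size $N$. If $N\le8\ell$, take a singleton.

Otherwise, walk down from the root, always choosing a child with the most members of $A$ below it. Call the nodes $u_0,\dots,u_\ell$, and let $N_i$ count the members below $u_i$. The first index $a$ with $N_a\le N/2$ has $N_a>N/4$. Since $N_\ell=1$, some $i\ge a$ satisfies
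$$m:=N_i-N_{i+1}\ge (N_a-1)/\ell\ge N/(8\ell).$$

We can therefore choose three groups of $m$ members: one below each child of $u_i$, and one not below $u_i$. A prefix of $u_i$ belongs to every member of the first two groups. Any other point belongs to members of at most one group. At each point, then, at most a third of the chosen hypotheses dissent from the majority. ◀

## 6 Proof of Theorem 7(a) via tree codes

We select a random subtree in which a hypothesis that leaves a branch errs on about half of the later positions of that branch. A good set can then lose only a fraction of about $2\epsilon$ at each of $k$ scales as we follow it down the tree.

Since $\epsilon<1/(2k+2)$, we can fix $\eta\in(0,1/2)$ with
$$\frac{k\epsilon}{1/2-\eta}\le1-2\epsilon. \tag{1}$$

▶ **Proposition 10.** *Let $r\ge2$ be an integer, $n=r^k$, and $w=\lceil3r/(2\eta^2)\rceil$. If $\mathrm{Ldim}(\mathcal H)\ge n(w+1)$, there is $A\subseteq\mathcal H$ with $|A|\ge(16/9)^n$ whose $\epsilon$-good subsets all have size at most $1/\epsilon$.*

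**Proof.** Fix a shattered tree of depth $n(w+1)$. For each nonempty binary string $\beta$ of length at most $n$, choose $\xi_\beta\in\{0,1\}^w$ independently and uniformly. Define
$$\pi(\beta):=\beta_1\,\xi_{\beta|1}\;\beta_2\,\xi_{\beta|2}\cdots\beta_{|\beta|}\,\xi_\beta .$$
We call the positions occupied by one of the strings $\xi$ a *block*.

Let $\omega\in\{0,1\}^n$, and suppose that $\beta$ first differs from $\omega$ at index $i$. The *age* of $\omega$ at $\beta$ is $a:=|\beta|-i+1$. Its *scale* is the least $j\in\{1,\dots,k\}$ with $a\le r^j$. Note that $a\ge r^{j-1}$. Let $W_j(\beta)$ be the union of the last $r^{j-1}$ blocks of $\pi(\beta)$. All of these blocks come after the point where $\pi(\beta)$ leaves $\pi(\omega)$.

Call $\omega$ *clean* if the following holds for every $\beta$ that is not a prefix of $\omega$. If $j$ is the scale of $\omega$ at $\beta$, then $h_{\pi(\omega)}$ errs on at least a $1/2-\eta$ fraction of the positions $W_j(\beta)$ of $\pi(\beta)$.

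Condition on $\pi(\omega)$. By Fact 2, the requirement fails for a given $\beta$ of scale $j$ with probability at most $e^{-3r^j}$. For fixed $i$, fewer than $2^{r^j}$ strings $\beta$ have scale $j$. Hence some requirement with index $i$ fails with probability at most
$$\sum_{j\ge1}(2e^{-3})^{r^j}\le 1/9.$$
Different indices $i$ involve disjoint sets of the remaining variables $\xi$, so $\omega$ is clean with probability at least $(8/9)^n$. Fix an outcome with at least $(16/9)^n$ clean strings, and let $A$ consist of their hypotheses.

Let $S\subseteq A$ be good, and let $m(\beta)$ be the fraction of its members whose string $\omega$ extends $\beta$. Suppose that $m(\beta)\ge\epsilon$. At each position of $\pi(\beta)$, at most a $1-\epsilon$ fraction of $S$ errs. By goodness, less than an $\epsilon$ fraction errs.

Suppose a fraction $m_j>0$ of $S$ has scale $j$ at $\beta$. Averaging over $W_j(\beta)$ gives $(1/2-\eta)m_j<\epsilon$. Summing over $j$ and using (1), we obtain $m(\beta)\ge2\epsilon$. If $|\beta|<n$, one child of $\beta$ therefore has $m\ge\epsilon$.

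Starting from the empty string, we reach a single hypothesis that makes up at least an $\epsilon$ fraction of $S$. Thus $|S|\le1/\epsilon$. ◀

Take the largest $r$ with $r^k(w+1)\le\ell$. Then $n=\Omega(\ell^{k/(k+1)})$, and the cost is at least $n\log(16/9)-\log(1/\epsilon)$. This proves Theorem 7(a).

## 7 Proof of Theorem 6(b) via Haussler Packing

For $\epsilon>1/4$, a good set can lose half of its mass and then split evenly, so the preceding argument stops. We will show that, for $\epsilon<1/3$, such a split forces an abrupt change in the behavior of the hypotheses that left earlier. If those hypotheses have few distinct behaviors, then abrupt changes are rare, and a random branching position avoids them.

Fix $\epsilon<1/3$. Then $(1-\epsilon)/2>\epsilon$ and $1-2\epsilon>\epsilon$. We can therefore choose $\eta\in(0,1/2)$, and then an integer $k\ge1$, such that, with $\theta:=\epsilon^k$,
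$$(1/2-\eta)(1-\epsilon)\ge\epsilon+\eta,\qquad \eta(1-2\epsilon)^k\ge3\theta. \tag{2}$$

### 7.1 Cuts

Let $\varphi_1,\dots,\varphi_J\in[0,1]^N$. Call $j\in[J]$ a *cut* if there is a nonnegative vector $a$, with coordinate sum at most 1, such that
$$\langle a,\varphi_i\rangle\le\theta\ \text{ for all } i<j,\qquad \langle a,\varphi_i\rangle\ge3\theta\ \text{ for all } i>j.$$

▶ **Lemma 11.** *There are at most $4(N+1)^{2/\theta^2}$ cuts.*

**Proof.** Suppose there are at least $2^{s+1}-1$ cuts, and arrange that many in a complete binary search tree. Walk down from the root using independent uniform signs $\zeta_1,\dots,\zeta_s$, where $+1$ means moving toward smaller indices. The walk visits internal nodes $i_1,\dots,i_s$ and ends at a cut $j$. A witness $a$ for $j$ satisfies
$$\theta s\le\sum_{m}\zeta_m\big(\langle a,\varphi_{i_m}\rangle-2\theta\big)\le\max(0,Z_1,\dots,Z_N)-2\theta\sum_m\zeta_m,$$
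where $Z:=\sum_m\zeta_m\varphi_{i_m}$.

Each coordinate of $Z$ is a martingale sum with increments bounded by 1, so $\mathbb E\,e^{zZ_m}\le e^{z^2s/2}$ for all real $z$. The expected maximum is thus at most $\sqrt{2s\ln(N+1)}$. The last sum has mean zero. Hence $s\le2\ln(N+1)/\theta^2$, and the bound follows. ◀

### 7.2 A random subtree

Let $n$ be sufficiently large in terms of $\epsilon$, and put
$$J:=\lceil100\,n^{1+2k/\theta^2}\rceil,\quad w:=n^5,\quad b:=Jw,\quad \ell:=nb,\quad \rho:=2^{-3n},\quad K:=2^{4n^2}.$$
In particular, $\ell\le2^n$. Suppose $\mathcal H$ has a shattered tree of depth $\ell$. We will prove that $g_\epsilon(\mathcal H)=\Omega(n)$. By Lemma 5, we may assume that $\mathrm{VC}(\mathcal H)\le n$.

Divide the $\ell$ positions into $n$ consecutive *blocks* of length $b$. Divide each block into $J$ consecutive *segments* of length $w$.

The procedure $\mathrm{Grow}(V,i)$ receives a nonempty set $V$ of leaves with a common prefix of length $(i-1)b$. It outputs at most $2^{n+1-i}$ members of $V$, with weights summing to 1. If $i=n+1$, it outputs the only member of $V$. Otherwise it takes the following steps, using fresh randomness.

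1. Choose a uniform position $\tau$ in block $i$. Let $u$ be the prefix of length $\tau-1$ of a uniform member of $V$. For each *side* $y\in\{0,1\}$, let $V^y$ be the set of members extending $uy$, and put $p_y:=|V^y|/(|V^0|+|V^1|)$. Independently choose uniform $\gamma^y\in V^y$, and put $f^y:=h_{\gamma^y}$.
2. Let $\nu$ be the law of the point at a uniform position of a uniform member of $V^0$. Partition $\mathcal H$, by a fixed rule, into at most $K$ cells within which any two hypotheses differ on $\nu$-measure at most $\rho$. Let $W^1$ consist of the members of $V^1$ that share their first $ib$ bits and their cell with $\gamma^1$. Run $\mathrm{Grow}(W^1,i+1)$.
3. Let $Y$ be the set of all points of all leaves output in Step 2. Let $W^0$ consist of the members of $V^0$ that share their first $ib$ bits with $\gamma^0$ and agree with $f^0$ on $Y$. Run $\mathrm{Grow}(W^0,i+1)$.
4. Output the leaves from both calls, multiplying the weights on side $y$ by $p_y$.

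If $V^y$ is empty, we set $f^y:=0$ and skip its recursive call. If $V^0$ is empty, Step 2 uses a single cell.

The cells in Step 2 exist by Theorem 20, applied to a maximal $(\rho/2)$-separated subfamily. In Step 3 we have $|Y|\le2^n\ell\le4^n$. By Theorem 19, $\mathcal H$ has at most $K$ restrictions to $Y$.

▶ **Lemma 12.** *Run $\mathrm{Grow}(V,i)$ with $i\le n$, and draw an output leaf $\sigma$ according to the weights. Let $y$ be its side. Given $(\tau,u,y,f^{1-y})$, the leaf $\sigma$ is uniform on $V^y$. For $y=0$, this remains true given the entire run of Step 2. Consequently, $\sigma$ is uniform on $V$ and independent of $\tau$.*

**Proof.** We use downward induction on $i$. Uniformity on $V$ is trivial at level $n+1$.

Under the stated conditioning, $W^y$ is the part containing the uniform element $\gamma^y$ in a partition of $V^y$ that does not depend on $\gamma^y$. By induction, the recursive call yields a uniform member of $W^y$. Thus $\sigma$ is uniform on $V^y$. Finally, given $\tau$, the string $uy$ has the law of the length-$\tau$ prefix of a uniform member of $V$. ◀

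Now run $\mathrm{Grow}(\{0,1\}^\ell,1)$. Each output leaf $\sigma$ comes from a chain of calls $\mathrm{Grow}(V_i,i)$. Let $\tau_i$ be the position chosen in the $i$-th call, and $y_i$ the side containing $\sigma$. Put $U_i:=V^{y_i}$ and $f_i:=f^{1-y_i}$, where the right-hand sides refer to that call.

▶ **Definition 13.** *An output leaf $\sigma$ is* clean *if the following hold for every $i\in[n]$.*

**(i)** *In the $i$-th call, $p_{y_i}\le2/3$.*

**(ii)** *Every leaf output on the other side of the $i$-th call agrees with $f_i$ at all points of $\sigma$.*

**(iii)** *In every segment lying entirely after $\tau_i$, the function $f_i$ errs on at least $(1/2-\eta)w$ positions of $\sigma$.*

**(iv)** *The segment containing $\tau_i$ is not a cut for $\varphi_1,\dots,\varphi_J\in[0,1]^{[i-1]^k}$. Here $\varphi_j(m_1,\dots,m_k)$ is the fraction of positions in the $j$-th segment of block $i$ at which $f_{m_1},\dots,f_{m_k}$ all err on $\sigma$.*

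▶ **Lemma 14.** *Some run has at least $\frac12(3/2)^n$ clean output leaves.*

**Proof.** Draw $\sigma$ from the output according to the weights. Given $V_i$ and $f_1,\dots,f_{i-1}$, the $i$-th call is a fresh run, so Lemma 12 applies to it. Define the nonnegative quantities
$$D_i:=\ell-(i-1)b-\log|V_i|,\qquad D_i':=\ell-\tau_i-\log|U_i|.$$

If a set $U$ is partitioned into at most $m$ parts, and $P$ is the part containing a uniform element, then $\mathbb E\log(|U|/|P|)\le\log m$. Passing from $V_i$ to $U_i$ uses at most $2^{\tau_i-(i-1)b}$ parts. Passing from $U_i$ to $V_{i+1}$ uses at most $2^{ib-\tau_i}K$ parts. Since $D_1=0$, it follows that
$$\mathbb ED_i'\le\mathbb ED_i\le n\log K=4n^3.$$

We bound the probability that each condition fails at a given $i$.

*Condition (i).* Given $V_i$, the chain rule shows that the conditional entropies of the bits of block $i$, each given the earlier bits, sum to at least $b-D_i$. Averaging over $\tau_i$ gives $\mathbb E[1-H(p_0)]\le4n^3/b$. Since $1-H(1/3)>1/13$, the failure probability is at most $52n^3/b=o(1/n)$.

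*Condition (ii).* If $y_i=1$, this holds by the definition of $W^0$. If $y_i=0$, condition on Step 2. That step outputs at most $2^n$ hypotheses, each within $\nu$-distance $\rho$ of $f_i$. Since $\sigma$ is uniform on $V^0$, the failure probability is at most $2^n\ell\rho\le2^{-n}$.

*Condition (iii).* By Markov's inequality, $D_i'>100n^4$ has probability at most $1/(25n)$. Given $U_i$ and $f_i$, the leaf $\sigma$ is uniform on a $2^{-D_i'}$ fraction of the leaves with its prefix of length $\tau_i$. When $D'_i\le100n^4$, Fact 2 bounds the conditional failure probability by
$$2^{100n^4}\,\ell\,e^{-2\eta^2n^5}=o(1/n).$$

*Condition (iv).* The cuts are determined by $\sigma$ and $f_1,\dots,f_{i-1}$. The position $\tau_i$ is uniform and independent of these. By Lemma 11, the failure probability is at most $4n^{2k/\theta^2}/J\le1/(25n)$.

Summing over $i$, we see that $\sigma$ is clean with probability at least $1/2$. In some run, the clean leaves therefore have total weight at least $1/2$. By (i), each has weight at most $(2/3)^n$. ◀

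### 7.3 Good sets of clean leaves

▶ **Lemma 15.** *Every $\epsilon$-good set $S$ of clean leaves from one run has size at most $1/\epsilon$.*

**Proof.** Consider a call at level $i\le n$ whose output contains a fraction $M\ge\epsilon$ of $S$. Write $M=M_0+M_1$ according to the two sides. It suffices to show that $\max(M_0,M_1)\ge\epsilon$, since we can then descend to a single leaf. Suppose that both are less than $\epsilon$.

Choose $\sigma\in S$ in the output of this call, and let $y$ be its side. For $m<i$, let $\lambda_m$ be the fraction of $S$ on the side opposite to $\sigma$ in the $m$-th call of its chain. Thus $\sum_{m<i}\lambda_m=1-M$. Let $e(t)$ be the fraction of $S$ that errs at position $t$ of $\sigma$. By (ii), the contribution to $e(t)$ from outside the present call is
$$e'(t):=\sum_{m<i}\lambda_m\,\mathbf 1[f_m\text{ errs at position }t\text{ of }\sigma].$$

For $t<\tau_i$, no leaf output by the present call errs. Hence $e(t)=e'(t)\le1-\epsilon$, and goodness gives
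$$e'(t)<\epsilon. \tag{3}$$

Now take a segment of block $i$ lying entirely after $\tau_i$. The leaves on side $y$ share this block with $\sigma$, so by (ii),
$$e(t)=e'(t)+M_{1-y}\,\mathbf 1[f_i\text{ errs at position }t\text{ of }\sigma].$$
By (iii) and (2), the average of $e$ on the segment is at least $(1/2-\eta)(1-M_y)\ge\epsilon+\eta$. Thus $e(t)\ge\epsilon$ on at least an $\eta$ fraction of the segment. At those positions goodness gives $e(t)>1-\epsilon$, and so
$$e'(t)>1-2\epsilon. \tag{4}$$

Put $a(m_1,\dots,m_k):=\lambda_{m_1}\cdots\lambda_{m_k}$. The coordinates of $a$ sum to at most 1, and $\langle a,\varphi_j\rangle$ is the average of $e'(t)^k$ on segment $j$. By (3), this average is at most $\theta$ on every segment before $\tau_i$. By (4) and (2), it is at least $3\theta$ on every segment after $\tau_i$. The segment containing $\tau_i$ is therefore a cut, contradicting (iv). ◀

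**Proof of Theorem 6(b).** Lemmas 14 and 15 give $g_\epsilon(\mathcal H)\ge n\log(3/2)-\log(2/\epsilon)$ when $\mathrm{VC}(\mathcal H)\le n$. Lemma 5 covers the other case. The required depth is $nJw=O(n^{7+2k/\theta^2})$, so we can take $\alpha=1/(7+2k/\theta^2)$. ◀

## 8 Proof of Theorem 7(b)

We arrange copies of a class in a tree and let each hypothesis guess, at a sparse random set of copies, the majority vote of a good set. Mixing in hypotheses that guess correctly lowers the dissent from about $1/q$ to about $1/(q+1)$.

It is convenient to work with distributions. Fix $\eta\in(0,1/2)$, and call a distribution *diffuse* if every hypothesis has mass at most $\eta$. Inequalities between distributions are pointwise. The *dissent* of $\lambda$ from $f$ at $x$ is $\lambda\{h:h(x)\ne f(x)\}$. In this section, implicit constants depend only on $q$ and $\eta$.

▶ **Proposition 16.** *Let $q\ge1$, let $r$ be a sufficiently large integer, and put $L=r^{3q-2}$. There are a finite class $(X,\mathcal H)$, a set $\mathcal C\subseteq\{0,1\}^X$, and a number $s\ge0$ such that:*

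**(i)** *$|\mathcal H|=2^L$ and $\mathrm{Ldim}(\mathcal H)=L$;*

**(ii)** *$\log|X|=O(L)$, $\log|\mathcal C|=O(rL)$, and $s=O(L/r)$;*

**(iii)** *if a distribution $\mu$ on $\mathcal H$ gives every hypothesis mass less than $2^{-s}$, then some diffuse distribution $\lambda\le2^s\mu$ has dissent at most $1/q+2\eta$ from some $f\in\mathcal C$, at every point.*

We argue by induction on $q$. For $q=1$, take all functions on $r$ points, with $\mathcal C=\{0\}$, $s=\log(1/\eta)$, and $\lambda=\mu$. Now suppose that $(X,\mathcal H,\mathcal C,s)$ has been constructed for $q$.

### 8.1 The next class

Put
$$n:=r^3,\qquad L':=nL,\qquad b:=L'/r=r^2L,\qquad D:=3r,\qquad M:=2^{3b}.$$
For large $r$ we have $|\mathcal C|\le2^b$. Consider words over the alphabet $\mathcal H$. Words of length less than $n$ are *nodes*, and words of length $n$ are *leaves*. There are at most $2^{L'}$ of each.

For each leaf $\sigma$ and each node $u$ that is not a prefix of $\sigma$, independently, *mark* $\sigma$ at $u$ with probability $2^{-b}$. The mark is a uniform element of $\mathcal C$.

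▶ **Lemma 17.** *For large $r$, the marks can be chosen so that:*

**(a)** *there are no $D$ leaves that are all marked at the same $D$ nodes;*

**(b)** *for any distinct nodes $u_1,\dots,u_M$ and any $f_1,\dots,f_M\in\mathcal C$, fewer than $M$ leaves have no index $i$ for which they carry the mark $f_i$ at $u_i$.*

**Proof.** The expected number of violations of (a) is at most $2^{2L'D-bD^2}=2^{-L'D}$.

For (b), each leaf has at most $n\le M/2$ prefixes among the $u_i$. At each other $u_i$, it carries the specified mark with probability at least $2^{-2b}$. A union bound over the nodes, the marks and $M$ leaves bounds the failure probability by
$$\big(2^{2L'}|\mathcal C|\big)^M\exp\!\big(-2^{-2b}M^2/2\big)\le\big(2^{3L'}\exp(-2^{b-1})\big)^M.$$
Both bounds tend to zero as $r\to\infty$. ◀

Fix such marks. Let $X'$ consist of a copy $\{u\}\times X$ for every node $u$. For each leaf $\sigma$, define
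$$h_\sigma(u,\cdot):=\begin{cases}\sigma_{|u|+1}&\text{if $u$ is a prefix of $\sigma$,}\\ f&\text{if $\sigma$ has the mark $f$ at $u$,}\\ 0&\text{otherwise.}\end{cases}$$
Let $\mathcal H'$ be the class of these functions.

Place a shattered tree for $\mathcal H$ in the copy at the root. At the end of a branch realized by $h\in\mathcal H$, continue in the copy at the child $h$, and repeat. This gives a shattered tree of depth $L'$. Since $|\mathcal H'|\le2^{L'}$, property (i) holds, and we may identify leaves with hypotheses.

Let $\mathcal C'$ consist of the functions $F$ obtained as follows. Choose a node $u$, a function $f\in\mathcal C$, and fewer than $D$ other nodes $v$, none a prefix of $u$, each with a function $f_v\in\mathcal C$. Set $F(u,\cdot)=f$, and $F(v,\cdot)=f_v$ at the other chosen nodes. At each proper prefix $v$ of $u$, set $F(v,\cdot)=u_{|v|+1}$. Set $F=0$ elsewhere. Then
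$$\log|\mathcal C'|\le D\log(2^{L'}|\mathcal C|+1)=O(rL'),\qquad \log|X'|=O(L').$$

### 8.2 Confining the dissent to one copy

Put
$$s_1:=(n+1)s+D\log(2^s|\mathcal C|/\eta)+\log D.$$
By the induction hypothesis, $s_1=O(r^2L)=O(b)$.

▶ **Lemma 18.** *Let $\mu$ be a distribution on the leaves extending a node $u_0$, in which every leaf has mass less than $2^{-s_1}$. There are a node $u$ extending $u_0$, a function $F\in\mathcal C'$ with $F(u,\cdot)\in\mathcal C$, and a diffuse distribution $\lambda_0\le2^{s_1}\mu$ with the following property. The dissent of $\lambda_0$ from $F$ is at most $1/q+2\eta$ in the copy at $u$, and at most $2\eta$ elsewhere.*

**Proof.** We maintain a word $u$, initially $u_0$, and a list of marks, initially empty. Let $\mu'$ be $\mu$ conditioned on extending $u$ and carrying all listed marks. While $u$ is a node and the list has fewer than $D$ entries, apply the first available rule.

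1. If some unlisted node is marked with $\mu'$-probability greater than $\eta2^{-s}$, list that node with its most probable mark. This conditions on an event of probability at least $\eta2^{-s}/|\mathcal C|$.
2. If some value of $\sigma_{|u|+1}$ has $\mu'$-probability at least $2^{-s}$, append that value to $u$.

If $u$ became a leaf, that leaf would have $\mu$-mass at least $2^{-s_1}$. If the list reached length $D$, then $\mu'$ would be supported on fewer than $D$ leaves, by Lemma 17(a). One of them would again have $\mu$-mass at least $2^{-s_1}$. So the process stops with neither rule available.

Let $\bar\mu$ be the law of $\sigma_{|u|+1}$ under $\mu'$. Since Rule 2 is unavailable, Proposition 16(iii) for $\mathcal H$ gives $\lambda\le2^s\bar\mu$ and $f\in\mathcal C$. On the support of $\mu'$, define
$$\lambda_0(\sigma):=\mu'(\sigma)\,\frac{\lambda(\sigma_{|u|+1})}{\bar\mu(\sigma_{|u|+1})}.$$
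Then $\lambda_0\le2^s\mu'\le2^{s_1}\mu$. Under $\lambda_0$, the letter $\sigma_{|u|+1}$ has law $\lambda$, so $\lambda_0$ is diffuse.

No listed node is a prefix of $u$, because leaves are never marked at their own prefixes. Let $F\in\mathcal C'$ be determined by $u$, $f$ and the list. There is no dissent at the listed nodes or at proper prefixes of $u$. At $u$, the dissent is at most $1/q+2\eta$.

At any other node $v$, dissent requires that $\sigma$ be marked at $v$ or that $v$ be a prefix of $\sigma$. The first event has $\lambda_0$-probability at most $\eta$, since Rule 1 is unavailable. The second determines $\sigma_{|u|+1}$, so it also has probability at most $\eta$. ◀

### 8.3 Mixing in a correct guess

**Proof of Proposition 16.** Put $Q:=2Mn2^L$ and $s':=s_1+\log(2Q/\eta)$. Then $s'=O(b)=O(L'/r)$, which completes (ii). It remains to prove (iii) for $q+1$.

Let $\mu$ give every leaf mass less than $2^{-s'}$. The mass of a word is the total mass of the leaves extending it. Call a word *heavy* if its mass exceeds $1/(2M)$. The root is heavy, no leaf is heavy, and there are at most $2Mn$ heavy words.

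The non-heavy children of heavy words number at most $Q$, and their subtrees partition the leaves. Those of mass less than $1/(2Q)$ have total mass less than $1/2$. Hence at least $M$ of them have mass at least $1/(2Q)$. These are nodes, since each leaf has smaller mass.

Condition $\mu$ on each of $M$ such nodes. Every leaf then has mass less than $2Q\,2^{-s'}\le2^{-s_1}$, so Lemma 18 applies. For $i\in[M]$ we obtain a node $u_i$, a function $F_i$, and a diffuse $\lambda_{0,i}\le2^{s'}\mu$. The nodes $u_i$ lie in disjoint subtrees and are therefore distinct. Put $f_i:=F_i(u_i,\cdot)\in\mathcal C$.

By Lemma 17(b), the leaves carrying none of the marks $f_i$ at $u_i$ have mass less than $M2^{-s'}\le1/2$. So for some $i$, the leaves with the mark $f_i$ at $u_i$ have mass at least $1/(2M)$. Let $\lambda_1$ be $\mu$ conditioned on these leaves. Then $\lambda_1\le2M\mu\le2^{s'}\mu$, and $\lambda_1$ is diffuse because $2M2^{-s'}\le\eta$. Define
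$$\lambda':=\frac q{q+1}\,\lambda_{0,i}+\frac1{q+1}\,\lambda_1 .$$

This distribution is diffuse and is at most $2^{s'}\mu$. In the copy at $u_i$, the distribution $\lambda_1$ has no dissent from $F_i$. The dissent of $\lambda'$ there is at most
$$\frac q{q+1}\Big(\frac1q+2\eta\Big)\le\frac1{q+1}+2\eta.$$
Elsewhere, the first summand of $\lambda'$ contributes at most $2\eta$ and the second at most $1/(q+1)$. This proves (iii). ◀

**Proof of Theorem 7(b).** Choose $\eta$ with $(1/q+3\eta)/(1-\eta)<\epsilon$, and take the class from Proposition 16. Put $m_0:=3\eta^{-2}\ln(2|X|+2)$. Given a nonempty $A\subseteq\mathcal H$, let $m:=2^{-s}|A|$. If $m\le m_0$, a singleton is a good subset of relative size at least $2^{-s}/m_0$.

Otherwise, apply (iii) to the uniform distribution on $A$, obtaining $\lambda$ and $f$. Since $\lambda(h)\le1/m$, we may form $S\subseteq A$ by including each $h$ independently with probability $m\lambda(h)$. By Bernstein's inequality, with probability at least $1-(|X|+1)e^{-\eta^2m/3}\ge1/2$, both of the following hold:

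- $|S|\ge(1-\eta)m$;
- at every point, at most $(1/q+3\eta)m$ members of $S$ differ from $f$.

Such a set $S$ is $\epsilon$-good, and its relative size is at least $2^{-s-1}$. In both cases,
$$g_\epsilon(\mathcal H)\le s+\log m_0=O(L/r).$$
Taking $r=\lceil\ell^{1/(3q-2)}\rceil$ gives $L\ge\ell$ and $L/r=O(\ell^{1-1/(3q-2)})$. ◀

## 9 Concluding remarks

The results leave the following questions open.

1. What is the growth of $G_{1/3}(\ell)$? Theorem 6 does not cover the endpoint.
2. Does $\log G_\epsilon(\ell)/\log\ell$ converge for each fixed $\epsilon<1/3$? If so, is the limit a step function of $\epsilon$?
3. The exponent obtained in Section 7 is very small. Is $G_\epsilon(\ell)=\Omega(\sqrt\ell)$ throughout $[1/4,1/3)$, as it is below $1/4$?
4. For fixed $\epsilon<1/3$, is the cost linear in the Littlestone dimension when the VC dimension is bounded? The classes of Section 8 have growing VC dimension.

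## References

1. Leonardo N. Coregliano and Fernando G. Jeronimo. Stable regularity lemmas: efficient algorithms and essentially tight Littlestone bounds. arXiv:2609.25127, 2026.
2. Jacob Fox, János Pach, and Andrew Suk. Sunflowers in set systems of bounded dimension. arXiv:2103.10497, 2021.
3. Steve Hanneke and Amirreza Shaeiri. Shattering, stars, and thresholds. arXiv:2612.37345, 2026.
4. David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.
5. Wilfrid Hodges. *Model Theory*. Cambridge University Press, 1993.
6. Saharon Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.
7. Nick Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
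8. Maryanthe Malliaris and Shay Moran. Agnostic online learning and excellent sets. *Transactions of the American Mathematical Society*, 2024. arXiv:2108.05569.
9. Maryanthe Malliaris and Saharon Shelah. Regularity lemmas for stable graphs. *Transactions of the American Mathematical Society*, 366(3):1551–1585, 2014.
10. Olga Medrano Martín del Campo. Local combinatorial analogues for bounded VC dimension. *LICS 2026*, Article 72. doi:10.4230/LIPIcs.LICS.2026.72.
11. Alexander Rakhlin, Karthik Sridharan, and Ambuj Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153, 2015.
12. Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.
13. Leonard J. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42(6):1745–1756, 1996.

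## A Appendix: referenced and used results

Besides standard entropy and concentration inequalities, the proofs use the following two theorems.

▶ **Theorem 19** (Sauer–Shelah Lemma [12, 6]). *A class of VC dimension at most $d$ has at most $\sum_{i\le d}\binom mi\le(m+1)^d$ restrictions to any set of $m$ points.*

▶ **Theorem 20** (Haussler's Packing Lemma [4]). *Let $\mathrm{VC}(\mathcal H)\le d$, let $\nu$ be a finitely supported distribution on $X$, and let $0<\delta\le1$. A subfamily of $\mathcal H$ in which any two members differ on $\nu$-measure at least $\delta$ has size at most $e(d+1)(2e/\delta)^d$.*
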